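# A Short Analysis of Logistic Models: Convexity in the Odds and the Online Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee proved two main results on logistic models: they are exactly the posteriors of exponential family generative models, and online Bayesian logistic regression loses at most twice as much as any fixed weight vector $\mathbf w^*$, plus $\|\mathbf w^*\|^2/2$. In this paper, we give short, self-contained proofs of both. Our main contribution concerns the online bound. The likelihood of a whole sequence is a convex function of the odds against its labels, so the bound follows from a single application of Jensen's inequality, without a variational inequality, a randomized comparator or relative entropy. The proof gives the factor $\sqrt e$ in place of $2$. Further, we show that $\sqrt e$ is optimal.

## 1 Introduction

Logistic regression and conditional random fields (CRFs) model the probability of a label as proportional to the exponential of a linear score. Banerjee [1] answered two questions about them. Which generative models have posteriors of this form? How much does a Bayesian learner lose by seeing the data one point at a time, possibly from an adversary?

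The answer to the first question is that the generative model must come from an exponential family [1, Theorems 1–3]. The proofs there use Laplace transforms and distinguish two cases for a reference label. We derive all three statements from one factorization. The underlying reparametrization is well known in statistics [7], and here we claim only a shorter, uniform presentation.

The answer to the second question is a loss bound independent of the dimension and the number of examples [1, Theorem 5]. Its proof, the only earlier one we know, has two stages. An imported variational inequality compares the learner with a randomized predictor, and a derandomization compares that predictor with a fixed one. The same two stages underlie the dimension-dependent bound of Kakade and Ng [5] and its later treatments [4, 8]. We show that the intermediate predictor is unnecessary, since the marginal likelihood can be bounded directly once it is written in terms of odds.

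Section 2 fixes notation. Section 3 treats the exponential family connection, and Section 4 proves the online bound. Section 5, on which neither proof depends, extends the bound to CRFs and shows that its constants are optimal. Section 6 concludes.

## 2 Background

In this section, we recall the definitions needed to state the results.

**2.1 Exponential Families.** Densities are taken with respect to a fixed $\sigma$-finite measure $d\mathbf x$, and label sets are finite. The exponential family with base density $q\ge 0$ consists of the probability densities
$$\exp(\langle\mathbf x,\boldsymbol\theta\rangle-\psi(\boldsymbol\theta))\,q(\mathbf x).$$
Given a feature map $\Phi$, the *structured* exponential family with base density $q$ consists of the joint densities
$$\exp(\langle\Phi(\mathbf x,y),\boldsymbol\theta\rangle-\Psi(\boldsymbol\theta))\,q(\mathbf x).$$
The functions $\psi$ and $\Psi$ are determined by normalization.

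**2.2 Logistic Models.** A real-valued score $s(\mathbf x,y)$ defines the posterior
$$p(y|\mathbf x)=\frac{e^{s(\mathbf x,y)}}{Z(\mathbf x)},\qquad Z(\mathbf x)=\sum_{y'}e^{s(\mathbf x,y')}. \tag{2.1}$$
A joint density has this posterior if (2.1) holds wherever $p(\mathbf x)>0$. The pairwise log-odds are affine exactly when we can take $s(\mathbf x,y)=\langle\mathbf a_y,\mathbf x\rangle+b_y$. A CRF is the case where $y$ is a label sequence and $s(\mathbf x,y)=\langle\Phi(\mathbf x,y),\boldsymbol\lambda\rangle$.

## 3 The Exponential Family Connection

The following statement contains Theorems 1–3 of [1]. As there, the base density may depend on the given joint distribution.

**Theorem 1 ([1])** *(i) For any number of classes with positive priors, the pairwise log-odds are affine if and only if the class conditionals lie in a common exponential family. (ii) A joint density has a CRF posterior with features $\Phi$ if and only if it lies in a structured exponential family with features $\Phi$.*

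*Proof.* A joint density has posterior (2.1) if and only if
$$p(\mathbf x,y)=e^{s(\mathbf x,y)}q(\mathbf x)\quad\text{for some } q\ge0. \tag{3.1}$$
Indeed, given (2.1), take $q(\mathbf x)=p(\mathbf x)/Z(\mathbf x)$. Given (3.1), sum over $y$ and divide.

For (i), the $b_y$ are free, so (3.1) says that each $p(\mathbf x|y)$ is a constant multiple of $e^{\langle\mathbf a_y,\mathbf x\rangle}q(\mathbf x)$. Normalization forces the constant to be $e^{-\psi(\mathbf a_y)}$. For (ii), (3.1) is the defining formula of a structured family, with the constant $e^{-\Psi(\boldsymbol\lambda)}$ absorbed into $q$. ∎

## 4 Online Performance of Bayesian Logistic Regression

Let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T))$ be an arbitrary sequence with $\mathbf x_t\in\mathbb R^d$ and $y_t\in\{-1,+1\}$. A weight vector $\mathbf w$ gives the label $y_t$ probability
$$p(y_t|\mathbf x_t,\mathbf w)=\frac1{1+r_t(\mathbf w)},\qquad r_t(\mathbf w)=e^{-y_t\langle\mathbf w,\mathbf x_t\rangle}.$$
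Thus $r_t(\mathbf w)$ is the *odds* against the observed label, and the cumulative log-loss of $\mathbf w$ is $L_{\mathbf w}(S)=\sum_t\log(1+r_t(\mathbf w))$.

The Bayesian learner starts from the density $p_0$ of $N(\mathbf 0,\mathbb I)$ and predicts by averaging over its current posterior. By Bayes rule it gives $y_t$ probability $M_t/M_{t-1}$, where
$$M_t=\int\frac{p_0(\mathbf w)}{\prod_{i\le t}(1+r_i(\mathbf w))}\,d\mathbf w,\qquad M_0=1.$$
Its cumulative log-loss therefore telescopes to $L_{BLR}(S)=-\log M_T$.

Let $\mathbf g\sim N(\mathbf 0,\mathbb I)$. Expanding the square in the Gaussian density gives the first identity below, and integrating it gives the second:
$$p_0(\mathbf v+\mathbf g)=p_0(\mathbf g)\,e^{-\langle\mathbf v,\mathbf g\rangle-\|\mathbf v\|^2/2},\qquad E\big[e^{-\langle\mathbf v,\mathbf g\rangle}\big]=e^{\|\mathbf v\|^2/2}. \tag{4.1}$$

Theorem 5 of [1] is the following statement with $\|\mathbf x_t\|=1$ and with $2$ in place of $\sqrt e\approx1.65$.

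**Theorem 2** *For any sequence $S$ with $\|\mathbf x_t\|\le1$ for all $t$, and any $\mathbf w^*\in\mathbb R^d$,*
$$L_{BLR}(S)\le\sqrt e\,L_{\mathbf w^*}(S)+\frac{\|\mathbf w^*\|^2}{2}.$$

*Proof.* The function
$$f(s,r_1,\dots,r_T)=\frac{e^{-s}}{\prod_t(1+r_t)}$$
is convex on $\mathbb R\times[0,\infty)^T$, being the exponential of the convex function $-s-\sum_t\log(1+r_t)$. We have $E[\langle\mathbf w^*,\mathbf g\rangle]=0$, and (4.1) with $\mathbf v=y_t\mathbf x_t$ gives $E[r_t(\mathbf w^*+\mathbf g)]\le\sqrt e\,r_t(\mathbf w^*)$. Hence
$$e^{\|\mathbf w^*\|^2/2}M_T\;\overset{(a)}{=}\;E\left[\frac{e^{-\langle\mathbf w^*,\mathbf g\rangle}}{\prod_t(1+r_t(\mathbf w^*+\mathbf g))}\right]\;\overset{(b)}{\ge}\;\frac1{\prod_t(1+\sqrt e\,r_t(\mathbf w^*))}\;\overset{(c)}{\ge}\;e^{-\sqrt e\,L_{\mathbf w^*}(S)},$$
where (a) is the substitution $\mathbf w=\mathbf w^*+\mathbf g$ together with (4.1), (b) is Jensen's inequality for $f$, and (c) is Bernoulli's inequality $1+cr\le(1+r)^c$ for $c\ge1$, $r\ge0$. Taking logarithms proves the theorem. ∎

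It is useful to compare this with the proof in [1]. That proof imports the inequality $L_{BLR}\le L_Q+KL(Q\|P_0)$, where $L_Q$ is the expected loss of a predictor drawn from $Q$ and $P_0$ is the prior. It then computes the relative entropy for $Q=N(\mathbf w^*,\mathbb I)$, and bounds $L_Q$ round by round with a further convexity argument. Above, the convexity of $f$ does the work of both stages at once, and neither $L_Q$ nor the relative entropy appears.

Several ingredients come from earlier work. Centering a Gaussian at $\mathbf w^*$ is taken from [1, 5], and (4.1) is the finite-dimensional Cameron–Martin formula [3]. The use of the Gaussian exponential moment is from [1], and is also standard in variational inference [2]. The computation in [1] passes through an estimate equivalent to (b), so step (c) would have given $\sqrt e$ there as well.

## 5 Discussion

In Section 5.1, we note that the proof does not need binary labels. In Section 5.2, we show that it loses nothing in the constants.

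**5.1 Multi-class Models and Conditional Random Fields.** For the model (2.1) with score $\langle\Phi(\mathbf x,y),\mathbf w\rangle$, we again have $p(y_t|\mathbf x_t,\mathbf w)=1/(1+r_t(\mathbf w))$, now with
$$r_t(\mathbf w)=\sum_{y\ne y_t}\exp\langle\Phi(\mathbf x_t,y)-\Phi(\mathbf x_t,y_t),\mathbf w\rangle .$$
Suppose each feature difference in this sum has norm at most $R$. Applying (4.1) to each term gives $E[r_t(\mathbf w^*+\mathbf g)]\le e^{R^2/2}r_t(\mathbf w^*)$. Steps (a)–(c) then yield
$$L_{BLR}(S)\le e^{R^2/2}L_{\mathbf w^*}(S)+\frac{\|\mathbf w^*\|^2}2,$$
whatever the number of labels.

**5.2 Optimality of the Constants.** The bound of [5] has factor $1$ on $L_{\mathbf w^*}(S)$, at the price of an additive term of order $d\log(1+T/d)$. Can the factor $\sqrt e$ be reduced without such a term? The next result, which we have not seen elsewhere, shows that it cannot. We use Prékopa's theorem [6]: if $H$ is log-concave on $\mathbb R^2$, then $z\mapsto\int H(z,s)\,ds$ is log-concave.

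**Theorem 3** *Suppose that real constants $c,\kappa,C$ satisfy*
$$L_{BLR}(S)\le c\,L_{\mathbf w^*}(S)+\kappa\|\mathbf w^*\|^2+C$$
*in every dimension, for every binary sequence $S$ with unit-norm inputs and every $\mathbf w^*$. Then $\kappa\ge1/2$. If $\kappa=1/2$, then $c\ge\sqrt e$.*

*Proof.* Fix $\varepsilon\in(0,1)$, let $\xi\sim N(0,1-\varepsilon^2)$, and put $\gamma=E[e^{-\xi}]=e^{(1-\varepsilon^2)/2}$. With $\sigma(z)=1/(1+e^{-z})$, define
$$m(z)=E[\sigma(z+\xi)],\qquad \eta(z)=m'(z)/m(z).$$
Since $0<\sigma'<\sigma$, we have $0<\eta<1$. Since $\sigma$ and the Gaussian density are log-concave, so is $m$.

Both $e^z(1-\sigma(z+\xi))$ and $e^z\sigma'(z+\xi)$ are at most $e^{-\xi}$, and both tend to $e^{-\xi}$ as $z\to\infty$. By dominated convergence,
$$-\log m(z)=(\gamma+o(1))e^{-z},\qquad \eta(z)=(\gamma+o(1))e^{-z}. \tag{5.1}$$

Given $z>0$, write $\eta=\eta(z)$ and set $T=\lceil z/(\varepsilon^2\eta)\rceil$. In $\mathbb R^{T+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_T$, take
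$$\mathbf x_t=\varepsilon\mathbf e_0+\sqrt{1-\varepsilon^2}\,\mathbf e_t,\qquad y_t=+1,\qquad \mathbf w^*=(z/\varepsilon)\,\mathbf e_0 .$$
We integrate out the independent coordinates $g_1,\dots,g_T$ of the prior, and then bound the concave function $\log m$ by its tangent at $z$:
$$
\begin{aligned}
M_T=E\big[m(\varepsilon g_0)^T\big]&\le m(z)^T\,E\big[e^{T\eta(\varepsilon g_0-z)}\big]\\
&=m(z)^T\exp\left(\frac{(T\eta\varepsilon-z/\varepsilon)^2}{2}-\frac{z^2}{2\varepsilon^2}\right).
\end{aligned}
$$
By the choice of $T$, we have $0\le T\eta\varepsilon-z/\varepsilon<1$. By (5.1), $T=(1+o(1))\,ze^z/(\gamma\varepsilon^2)$. Therefore, as $z\to\infty$,
$$L_{BLR}(S)\ge\frac{z^2}{2\varepsilon^2}+(1+o(1))\frac z{\varepsilon^2},\qquad L_{\mathbf w^*}(S)=T\log(1+e^{-z})=(1+o(1))\frac z{\gamma\varepsilon^2}.$$
Since $\|\mathbf w^*\|^2=z^2/\varepsilon^2$, the assumed bound implies
$$\left(\tfrac12-\kappa\right)z^2+\left(1-\frac c\gamma+o(1)\right)z\le\varepsilon^2C .$$
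Letting $z\to\infty$ shows that $\kappa\ge1/2$, and that $c\ge\gamma$ when $\kappa=1/2$. Finally, $\gamma\to\sqrt e$ as $\varepsilon\to0$. ∎

## 6 Conclusion

Both main results of [1] follow quickly from the form of a logistic model. Moving the normalizer into the base density gives the exponential family connection. Writing the likelihood as a convex function of the odds gives the online bound, with optimal constants and for any finite label set. The examples in Theorem 3 have dimension growing with the number of points, and it would be interesting to determine the best bound of this form in a fixed dimension.
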